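\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\Pn}{{\mathbb{P}_n}}
\newcommand{\Pnhat}{{\hat{\mathbb{P}}_n}}
\newcommand{\Gn}{{\mathbb{G}_n}}
\newcommand{\Gnhat}{{\hat{\mathbb{G}}_n}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\lb}{\lambda}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the Consistency of the Bootstrap for Support Vector Machines:\\ An Elementary Proof}
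\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Christmann and Hable that Efron's
bootstrap is consistent for support vector machines (SVMs) with a convex and
smooth loss function. The proof compares the SVM with a single Newton step and
needs neither Donsker classes nor Hadamard differentiability. It also shows
that the kernel only has to be bounded and continuous.
\end{abstract}

\section{Introduction}\label{sec:intro}

Support vector machines estimate a function by minimizing a regularized
empirical risk over a reproducing kernel Hilbert space (RKHS), see e.g.\
\cite{SC2008}. Their sampling distribution depends on the unknown law of the
data, so that confidence statements require an approximation. For smooth convex
loss functions two are available: Hable \cite{Hable2012} proved asymptotic
normality, and Christmann and Hable \cite{CH2013} proved the consistency of
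Efron's bootstrap \cite{Efron1979}.

The proof in \cite{CH2013} rests on four substantial results. Two come from
\cite{Hable2012}: a certain function class is Donsker, which is shown by
entropy bounds for balls in the RKHS, and the SVM is a Hadamard-differentiable
function of the underlying measure. The other two are the bootstrap central
limit theorem for Donsker classes and the functional delta method for the
bootstrap, see \cite[Chapters 3.6 and 3.9]{vdVW1996}.

Our aim is to prove the same theorem without any of these results. By strong
convexity, the distance from \emph{any} function to the SVM is controlled by
the gradient of the objective at that function. We therefore write down the
expected linear approximation of the SVM and check that the gradient there is
small. One computation covers both the original and the bootstrap sample. It
requires no preliminary consistency proof, no implicit function or fixed point
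theorem, and no inversion of a random operator. What remains is the bootstrap
for a sample mean, which reduces to the case of a random vector with finitely
many values.

The ingredients have earlier sources. Lemma \ref{lem:gradient} is the usual
error bound for strongly convex functions; evaluated at the population SVM, it
is the stability bound of \cite[Theorem 5.9]{SC2008}. The linear approximation
is given by the influence function, see \cite{CS2007}. Comparing a convex
minimizer with an explicit approximation is the method of Hjort and Pollard
\cite{HP1993} in finite dimensions, and the bootstrap for such minimizers was
studied in \cite{BC2003}. Kuchibhotla \cite{K2018} derives deterministic
bounds similar to \eqref{eq:key} below from Banach's fixed point theorem.
Lemma \ref{lem:mean} is known, see \cite{BF1981,GZ1990}, and is proved here to
keep the paper self-contained.

Among papers on kernel methods, the closest is that of Vayness and Sangnier
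\cite{VS2026}, who also replace empirical process theory by Hilbert space
arguments. In their Sections 2 and 3 they obtain consistency and then
asymptotic normality for SVMs and for subsampled SVMs, including multinomial
resampling. Those limit theorems are unconditional and centred at the
population SVM, and they assume fourth moments and a locally Lipschitz second
derivative of the loss, so they do not contain the theorem considered here.
For the least squares loss, bootstrap inference was developed in \cite{SV2023}.

Section \ref{sec:svm} fixes the notation, Section \ref{sec:consist} states the
theorem, and Section \ref{sec:proofs} proves it.

\section{Support Vector Machines}\label{sec:svm}

Let $Z_i=(X_i,Y_i)$, $i\ge 1$, be independent observations with distribution
$\P$ on $\cZ=\cX\times\cY$. We write $z=(x,y)$ for points of $\cZ$ and
$\Q v=\int v\,d\Q$, which is a Bochner integral if $v$ is vector-valued. Let
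$k$ be a kernel on $\cX$ with RKHS $H$ and feature map $\Phi(x)=k(\cdot,x)$,
and put $\kappa=\sup_x\sqrt{k(x,x)}$. Then
\[
 \|\Phi(x)\|\le\kappa
 \qquad\text{and}\qquad
 |f(x)|=|\langle f,\Phi(x)\rangle|\le\kappa\|f\|,\qquad f\in H .
\]
For a loss function $L:\cZ\times\R\to[0,\infty)$, a fixed $\lb\in(0,\infty)$,
and a probability measure $\Q$, the SVM is
\begin{equation}\label{eq:svm}
 f_\Q=f_{L,\Q,\lb}
 =\arg\min_{f\in H}\ \int L(z,f(x))\,d\Q(z)+\lb\|f\|^2 .
\end{equation}
The estimator of $f_\P$ is $f_\Pn$, where $\Pn=n^{-1}\sum_{i=1}^n\delta_{Z_i}$.

The bootstrap draws $\hat Z_1,\ldots,\hat Z_n$ independently from $\Pn$ and
computes the SVM for
\[
 \Pnhat=\frac1n\sum_{i=1}^n\delta_{\hat Z_i}
       =\frac1n\sum_{i=1}^n M_{ni}\,\delta_{Z_i}.
\]
The vector of counts $M=(M_{n1},\ldots,M_{nn})$ is multinomial with $n$ trials
and equal cell probabilities, and it is independent of the data. The
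expectation $\Ex_M$ over $M$ alone is thus a finite sum. The symbols $\Ex$,
$o_p$, and $O_p$ refer to all sources of randomness jointly. We set
\[
 \Gn=\sqrt n\,(\Pn-\P),\qquad \Gnhat=\sqrt n\,(\Pnhat-\Pn).
\]
Finally, $\BL_1(H)$ is the set of functions $h:H\to[-1,1]$ with Lipschitz
constant at most one.

\section{Consistency of Bootstrap SVMs}\label{sec:consist}

The bootstrap estimates the law of $\sqrt n\,(f_\Pn-f_\P)$ by the conditional
law, given the data, of
\[
 U_n=\sqrt n\,(f_\Pnhat-f_\Pn).
\]
We work under the conditions of \cite{CH2013}.

\begin{assumption}\label{ass}
The set $\cX\subset\R^d$ is compact and $\cY\subset\R$ is closed. The kernel
$k\neq0$ extends to an $m$-times continuously differentiable kernel on $\R^d$,
where $m>d/2$. The loss $L(z,t)$ is measurable, convex in $t$, and satisfies
$L(z,t)\le b(z)+|t|^p$ for some $b\in L_2(\P)$ and $p\in[1,\infty)$. Its first
and second derivatives $L'$ and $L''$ with respect to $t$ exist and are
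continuous on $\cZ\times\R$. For each $a>0$ there are $b'_a\in L_2(\P)$ and
$b''_a\in[0,\infty)$ with
\begin{equation}\label{eq:bounds}
 |L'(z,t)|\le b'_a(z),\qquad |L''(z,t)|\le b''_a,
 \qquad z\in\cZ,\ |t|\le a .
\end{equation}
\end{assumption}

In particular, $\kappa<\infty$, the map $\Phi$ is continuous, and $H$ is
separable. No other property of the kernel will be used.

\begin{theorem}[Christmann and Hable \cite{CH2013}]\label{thm:main}
Under Assumption \ref{ass}, for every $\lb\in(0,\infty)$,
\begin{align}
 \sup_{h\in\BL_1(H)}\bigl|\Ex_M h(U_n)-\Ex\,h(S'_\P(\bbG))\bigr|&\to0,
 \label{eq:main1}\\
 \Ex_M h(U_n)^*-\Ex_M h(U_n)_*&\to0,\qquad h\in\BL_1(H),
 \label{eq:main2}
\end{align}
in outer probability, the asterisks denoting upper and lower measurable
covers. Here
\[
 K_\P:H\to H,\qquad
 K_\P f=2\lb f+\int L''(z,f_\P(x))\,f(x)\,\Phi(x)\,d\P(z),
\]
is continuous, linear, and invertible, $\bbG$ is a tight Borel-measurable
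Gaussian process, and $S'_\P$ is a continuous linear operator such that
\begin{equation}\label{eq:derivative}
 S'_\P(\Q)=-K_\P^{-1}\int L'(z,f_\P(x))\,\Phi(x)\,d\Q(z)
\end{equation}
for every probability measure $\Q$ for which the integral exists.
\end{theorem}

The process $\bbG$ is a $\P$-Brownian bridge. It is constructed together with
$S'_\P$ in Step 1 of the proof, and Remark \ref{rem:index} checks that the
limit law is the one in \cite{CH2013}.

\section{Proofs}\label{sec:proofs}

\subsection{Tools for the proof of Theorem \ref{thm:main}}

Besides elementary Hilbert space theory, we use the strong law of large numbers
for relative frequencies and the following textbook fact. If the characteristic
functions of laws $\mu_n$ on a Euclidean space $V$ converge pointwise to that
of a law $\mu$, then $\sup_{h\in\BL_1(V)}|\mu_nh-\mu h|\to0$. This is L\'evy's
continuity theorem combined with \cite[Theorem 11.3.3]{Dudley2002}.

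Let $\Q$ be $\P$ or a probability measure with finite support. The objective in
\eqref{eq:svm} is finite, continuous by \eqref{eq:bounds}, strictly convex, and
coercive, so it has a unique minimizer $f_\Q$. By \eqref{eq:bounds} we may
differentiate under the integral. The gradient is
\[
 \Psi_\Q(f)=2\lb f+\int L'(z,f(x))\,\Phi(x)\,d\Q(z),
 \qquad\text{and}\qquad \Psi_\Q(f_\Q)=0 .
\]

\begin{lemma}\label{lem:gradient}
For every such $\Q$ and every $f\in H$, we have
$2\lb\|f-f_\Q\|\le\|\Psi_\Q(f)\|$.
\end{lemma}

\begin{proof}
Since $L'(z,\cdot)$ is nondecreasing,
$\bigl(L'(z,f(x))-L'(z,f_\Q(x))\bigr)\bigl(f(x)-f_\Q(x)\bigr)\ge0$. Hence
\[
 2\lb\|f-f_\Q\|^2\le\langle\Psi_\Q(f)-\Psi_\Q(f_\Q),\,f-f_\Q\rangle
 \le\|\Psi_\Q(f)\|\,\|f-f_\Q\|. \qedhere
\]
\end{proof}

Next, let $v$ be a measurable map from $\cZ$ to a separable Hilbert space with
$\|v\|_2^2:=\P\|v\|^2<\infty$. Choose an orthonormal basis $(\varphi_j)$ of
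$\{g\in L_2(\P):\P g=0\}$ and independent standard normal variables $N_j$. The
$\P$-Brownian bridge applied to $v$ is
\[
 \bbB v=\sum_j N_j\,\P(\varphi_jv).
\]
The series converges in mean square, because Parseval's identity, applied to
each coordinate of $v$, gives $\sum_j\|\P(\varphi_jv)\|^2=\P\|v-\P v\|^2$. The
map $\bbB$ is linear and commutes with bounded linear operators, and
$\langle\bbB v,f\rangle$ is centred normal with variance
$\Var_\P\langle v,f\rangle$ for every vector $f$.

\begin{lemma}\label{lem:moment}
Each of $\Ex\|\Gn v\|$, $\Ex\|\Gnhat v\|$, and $\Ex\|\bbB v\|$ is at most
$\|v\|_2$.
\end{lemma}

\begin{proof}
Independent centred summands are orthogonal in mean square. Thus
\[
 \Ex\|\Gn v\|^2=\Ex\|\bbB v\|^2=\P\|v-\P v\|^2\le\P\|v\|^2,
 \qquad
 \Ex_M\|\Gnhat v\|^2=\Pn\|v-\Pn v\|^2\le\Pn\|v\|^2 .
\]
Take expectations in the second relation and apply the Cauchy--Schwarz
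inequality.
\end{proof}

For an $H$-valued measurable function $U$ of $(Z_1,\ldots,Z_n,M)$ and a random
element $W$ of $H$, put
\[
 \Delta(U,W)=\sup_{h\in\BL_1(H)}|\Ex_Mh(U)-\Ex h(W)|\ \le\ 2 .
\]
This quantity is measurable, being a Lipschitz function of the finitely many
vectors which $U$ yields as $M$ varies.

\begin{lemma}\label{lem:mean}
If $v$ is $H$-valued and $\|v\|_2<\infty$, then
$\Ex\,\Delta(\Gnhat v,\bbB v)\to0$.
\end{lemma}

\begin{proof}
Let $s:\cZ\to H$ be measurable with finitely many values, and let $V$ be their
span. Both $\Gnhat s$ and $\bbB s$ lie in $V$. Given the data,
$\Gnhat s=n^{-1/2}\sum_i(s(\hat Z_i)-\Pn s)$ is a normalized sum of independent
centred vectors, which are bounded uniformly in $n$. Almost surely, the
relative frequencies of the values of $s$ converge to their probabilities. On
this event we have, for all $f\in V$,
\[
 \Ex_M\,e^{\mathrm{i}\langle\Gnhat s,f\rangle}
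 =\Bigl(1-\frac{\Var_\Pn\langle s,f\rangle}{2n}+O(n^{-3/2})\Bigr)^{n}
 \to e^{-\Var_\P\langle s,f\rangle/2}
 =\Ex\,e^{\mathrm{i}\langle\bbB s,f\rangle}.
\]
So $\Delta(\Gnhat s,\bbB s)\to0$ almost surely, and in mean by bounded
convergence. By Lemma \ref{lem:moment},
\[
 \Ex\,\Delta(\Gnhat v,\bbB v)-\Ex\,\Delta(\Gnhat s,\bbB s)
 \le\Ex\|\Gnhat(v-s)\|+\Ex\|\bbB(v-s)\|\le2\|v-s\|_2 .
\]
The right hand side is arbitrarily small for suitable $s$, because simple
functions are dense in $L_2(\P;H)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

There are three steps.
\begin{enumerate}
\item We construct $K_\P^{-1}$, $S'_\P$, and $\bbG$.
\item We linearize $f_\Pn$ and $f_\Pnhat$ by means of Lemma \ref{lem:gradient}.
\item We subtract the two expansions and apply Lemma \ref{lem:mean}.
\end{enumerate}

Measurability can be settled beforehand. Let $\Q$ have finite support, and let
$\Q_j$ have the same weights at points which converge to those of $\Q$. Lemma
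\ref{lem:gradient} and the continuity of $L'$ and $\Phi$ give
\[
 2\lb\|f_\Q-f_{\Q_j}\|\le\|\Psi_{\Q_j}(f_\Q)\|\to\|\Psi_\Q(f_\Q)\|=0 .
\]
Thus $f_\Pn$ and $f_\Pnhat$ are continuous in the data for each value of $M$.
Hence $U_n$ is measurable, and the difference in \eqref{eq:main2} is zero for
every $n$.

\medskip
\emph{Step 1.} Put $a=\kappa(\|f_\P\|+1)$ and
\[
 \psi(z)=L'(z,f_\P(x))\,\Phi(x),\qquad
 \eta(z)=L''(z,f_\P(x))\,\Phi(x)\otimes\Phi(x),
\]
where $\Phi(x)\otimes\Phi(x)$ is the rank one operator $f\mapsto f(x)\Phi(x)$.
We regard $\eta$ as a map into the separable Hilbert space of Hilbert--Schmidt
operators on $H$, whose norm dominates the operator norm. Both maps are
continuous, with $\|\psi\|\le\kappa b'_a$ and $\|\eta\|_\HS\le\kappa^2b''_a$,
so Lemma \ref{lem:moment} applies to both. The operator $K_\P=2\lb I+\P\eta$ is
bounded and self-adjoint, and $\langle K_\P f,f\rangle\ge2\lb\|f\|^2$ because
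$L''\ge0$. It therefore has a bounded inverse.

Let $T$ be the closed unit ball of $H$, and let $g_f=\langle\psi,f\rangle$ for
$f\in T$. The map $J:H\to\ell_\infty(T)$, $Jw=\langle w,\cdot\rangle$, is a
linear isometry. A measure $\Q$ which integrates $\|\psi\|$ is represented in
$\ell_\infty(T)$ by $(\Q g_f)_{f\in T}=J(\Q\psi)$. Define
\[
 S'_\P=-K_\P^{-1}J^{-1}\ \text{ on the closed subspace } J(H),
 \qquad \bbG=J(\bbB\psi).
\]
Then $S'_\P$ is continuous and linear and satisfies \eqref{eq:derivative}. The
process $\bbG$ is a version of the Brownian bridge $(\bbB g_f)_{f\in T}$. It is
tight and Borel-measurable, as a continuous image of a random element of the
separable Hilbert space $H$. Moreover,
\begin{equation}\label{eq:limit}
 S'_\P(\bbG)=\bbB v\qquad\text{for}\qquad v=-K_\P^{-1}\psi .
\end{equation}

\medskip
\emph{Step 2.} Let $(\Q_n)$ be either of the sequences $(\Pn)$ and $(\Pnhat)$,
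and put $u_n=(\Q_n-\P)v$. Since $\Psi_\P(f_\P)=0$,
\begin{equation}\label{eq:newton}
 \Psi_{\Q_n}(f_\P)=(\Q_n-\P)\psi=-K_\P u_n .
\end{equation}
So $f_\P+u_n$ is a Newton step from $f_\P$, taken with the population Hessian.
To bound the gradient at this point, let
\[
 \omega_n(z)=\sup_{|t|\le\kappa n^{-1/4}}
 \bigl|L''(z,f_\P(x)+t)-L''(z,f_\P(x))\bigr|\ \le\ 2b''_a .
\]
By the continuity of $L''$, these functions are measurable and tend to zero
pointwise. On the event $A_n=\{\|u_n\|\le n^{-1/4}\}$, the mean value theorem
gives, for all $z$,
\[
 \bigl|L'(z,f_\P(x)+u_n(x))-L'(z,f_\P(x))-L''(z,f_\P(x))\,u_n(x)\bigr|
 \le\kappa\|u_n\|\,\omega_n(z).
\]
Multiply the expression inside the absolute value by $\Phi(x)$, integrate with
respect to $\Q_n$, and use \eqref{eq:newton}. The result is
\[
 \Psi_{\Q_n}(f_\P+u_n)
 =\Psi_{\Q_n}(f_\P)+(2\lb I+\Q_n\eta)\,u_n+r_n
 =(\Q_n\eta-\P\eta)\,u_n+r_n
\]
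with $\|r_n\|\le\kappa^2\|u_n\|\,\Q_n\omega_n$. By Lemma \ref{lem:gradient}, we
thus have on $A_n$
\begin{equation}\label{eq:key}
 2\lb\,\|f_{\Q_n}-f_\P-u_n\|
 \le\bigl(\|\Q_n\eta-\P\eta\|_\HS+\kappa^2\,\Q_n\omega_n\bigr)\,\|u_n\| .
\end{equation}
Now $\sqrt n\,(\Q_n-\P)$ equals $\Gn$ or $\Gn+\Gnhat$. Hence Lemma
\ref{lem:moment} shows that $\|u_n\|$ and $\|\Q_n\eta-\P\eta\|_\HS$ are
$O_p(n^{-1/2})$. In particular, the probability of $A_n$ tends to one. Further,
$\Ex\,\Q_n\omega_n=\P\omega_n\to0$ by bounded convergence. The right hand side
of \eqref{eq:key} is therefore $o_p(n^{-1/2})$, and
\begin{equation}\label{eq:linear}
 \sqrt n\,(f_{\Q_n}-f_\P)=\sqrt n\,(\Q_n-\P)v+o_p(1).
\end{equation}

\medskip
\emph{Step 3.} Subtracting \eqref{eq:linear} for $\Pn$ from \eqref{eq:linear}
for $\Pnhat$ yields $U_n=\Gnhat v+o_p(1)$. With Lemma \ref{lem:mean} we obtain
\[
 \Ex\,\Delta(U_n,\bbB v)
 \le\Ex\min\{2,\|U_n-\Gnhat v\|\}+\Ex\,\Delta(\Gnhat v,\bbB v)\to0 .
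\]
By \eqref{eq:limit}, $\Delta(U_n,\bbB v)$ is the supremum in \eqref{eq:main1}.
Markov's inequality completes the proof. \hfill$\blacksquare$

\begin{remark}\label{rem:index}
The proof in \cite{CH2013} indexes the Brownian bridge by a larger function
class $\mathscr{G}$. This does not change the law of $S'_\P(\bbG)$. The class
$\mathscr{G}$ contains $z\mapsto L'(z,f_0(x))f(x)$ whenever $f\in T$ and
$\|f_0\|\le(\P b/\lb)^{1/2}+1$. Comparison with the zero function in
\eqref{eq:svm} gives $\lb\|f_\P\|^2\le\P b$, so $\mathscr{G}$ contains every
$g_f$. The operator of \cite{CH2013} is defined on the closed linear span
$B_0\subset\ell_\infty(\mathscr{G})$ of a set of finite measures which
integrate $\|\psi\|$, and it is given on these measures by
\eqref{eq:derivative}. The restriction $\rho F=(F(g_f))_{f\in T}$ is continuous
and maps these measures, and hence $B_0$, into $J(H)$. By linearity and
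continuity, that operator equals $-K_\P^{-1}J^{-1}\rho$. Finally, if
$\widetilde\bbG$ is any Borel-measurable $\P$-Brownian bridge in $B_0$, then
$\langle J^{-1}\rho\widetilde\bbG,f\rangle=\widetilde\bbG(g_f)$ is centred
normal with variance $\Var_\P g_f$ for all $f\in T$. So
$J^{-1}\rho\widetilde\bbG$ has the same law as $\bbB\psi$.
\end{remark}

\begin{remark}
The proof of Lemma \ref{lem:mean}, with $\Gn,\Ex,\P$ in place of
$\Gnhat,\Ex_M,\Pn$, shows that $\Gn v$ converges in law to $\bbB v$. By
\eqref{eq:linear}, so does $\sqrt n\,(f_\Pn-f_\P)$, which is the result of
\cite{Hable2012} for fixed $\lb$. Thus the bootstrap distribution and the
sampling distribution have the same limit. Note also that we never used the
differentiability of $k$, and used the compactness of $\cX$ only to bound $k$.
Theorem \ref{thm:main} therefore holds, with the same proof, for every bounded
continuous kernel on a separable metric space $\cX$, and $b\in L_1(\P)$
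suffices.
\end{remark}

\end{document}
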